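# On Weighted Boundary Volume, Clusters and Labels in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted boundary volume $\int_S p(s)ds$ was proposed by Narayanan, Belkin and Niyogi as a formal version of the Low Density Separation assumption. We determine what this assumption is worth to a learner in high dimension. We consider densities that are bounded by a constant multiple of a strongly log-concave density and have no infinitely sharp valleys. Every such density splits into a number of clusters that does not depend on the dimension, within which the Gaussian isoperimetric inequality holds on average. As a consequence, any class with weighted boundary volume $V$ can be learned to error $\sqrt{\pi/2}\,V+\epsilon$ from a dimension-free number of labels and polynomially many unlabeled points. The constant $\sqrt{\pi/2}$ is optimal, and the unlabeled points are necessary. We also show that a nearly optimal balanced cut, among all measurable sets, can be found from polynomially many points. When its boundary volume is small, a spectral algorithm finds it in polynomial time.

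**keywords:** Clustering, Semi-Supervised Learning, Isoperimetry

## 1 Introduction

Picture a density made of two bumps, with a class boundary running along the valley between them. A learner who can see the bumps needs about one label from each. Now let the dimension be large and the shape of the density unknown. All we know about the boundary $S$ is that its *weighted volume* $\int_S p(s)ds$ is small. Are a few labels still enough?

Narayanan, Belkin and Niyogi [1] introduced this integral as a measure of the complexity of a boundary, formalizing the Low Density Separation assumption of [2]. They showed that, for a fixed smooth $S$, it is the limit of cuts in a Gaussian-weighted graph. As the main open direction they named a version that is uniform over balanced partitions.

In high dimension there are two difficulties. First, the boundaries of small weighted volume form a very large family. Even for a Gaussian it includes halfspaces in all directions, provided they are far enough from the center. Second, a neighborhood graph sees the density only after exponentially many points have been drawn.

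We overcome both difficulties for a nonparametric class of multimodal densities. On this class the weighted boundary volume has an exact operational meaning:

> With a number of labels independent of the dimension, the best error that can be guaranteed is $\sqrt{\pi/2}\int_S p(s)ds$, as long as this is below $1/2$.

This error is attained by clustering polynomially many unlabeled points and taking a vote in each cluster. The clusters are not assumed to exist. We derive them from a conditional form of the Gaussian isoperimetric inequality. The same tools estimate the boundary volume uniformly over balanced partitions from polynomially many points, with polynomials taking the place of the graph.

## 2 Connections and related work

### 2.1 Spectral clustering and graph cuts

In fixed dimension the uniform convergence of graph cuts is now well understood [3, 4, 5], including rates [6]. These results need a sample size exponential in the dimension. The relation between spectral cuts of a density and its isoperimetry is studied in [7]. Replacing the graph by a space of test functions is advocated in [8], where the explicit rate assumes that polynomials diagonalize the Laplacian.

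Our efficient algorithm borrows three ideas: the optimality condition for log-determinant designs [9], subspace enumeration [10], and the improvement of a seed cut by a convex program [11].

### 2.2 Semi-supervised learning

Analyses of the cluster assumption [12, 13, 14] posit that the labels are regular on given clusters or in a density-based metric. They recover this structure by nonparametric density estimation. The guarantees of [15] avoid density estimation, but assume that the data graph has few sparse cuts and that a given function class contains its eigenfunctions. For our densities, both kinds of property are conclusions.

In supervised learning, sets of bounded Gaussian surface area can be learned from polynomially many labels [16]. The underlying polynomial approximation is studied for log-concave measures in [17], and the preprint [18] proves that the Gaussian rate holds for all strongly log-concave measures. Our Lemma 1 is an exponential variant of that result. We prove it for completeness, using stochastic localization [19, 20] and a parabolic frequency function [21]. Polynomial approximation alone gives label bounds that grow with the dimension.

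### 2.3 Isoperimetry and Gaussian polynomials

The comparison of heat flow with boundary volume follows Ledoux [22]. Polynomials in many Gaussian variables behave like polynomials in a few nearly independent Gaussian features. This principle is due to Kane [23] and De and Servedio [24]. A limiting form appears in [25], and an application to noise stability in [26]. We derive the version we need from the product formula, as in the fourth moment theorem [27]. A spectral relative of our result is Miclo's theorem on hyperbounded operators [28].

To our knowledge, the conditional isoperimetric inequality and its consequences for learning and cuts are new.

## 3 Summary of the Main Results

A density $q$ on $\mathbb R^d$ is *$\alpha$-strongly log-concave* if $q(x)e^{\alpha|x|^2/2}$ is log-concave.

**Definition 1** *For $K,\kappa\ge1$, let $\mathcal P_d(K,\kappa)$ be the set of probability densities $p$ on $\mathbb R^d$ such that*

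1. *$p\le e^Kq$ for some $1$-strongly log-concave probability density $q$;*
2. *$p(x)e^{-\kappa|x|^2/2}$ is log-concave.*

The learner knows $K$ and $\kappa$, but neither $p$ nor $q$. The normalization of $q$ fixes the unit of length.

For example, let $p\propto qe^W$, where $W$ is $R$-Lipschitz, $R\ge 1$ and $\nabla^2W\preceq\kappa$. Put $U=-\log p-|x|^2/4$. Every finitely supported random vector $\xi$ satisfies
$$EU(\xi)\ge U(E\xi)+\tfrac14E|\xi-E\xi|^2-R\,E|\xi-E\xi|\ge U(E\xi)-R^2 .$$
So $U$ is within $R^2$ of its convex envelope, and after shrinking space by $\sqrt2$ the density lies in $\mathcal P_d(R^2,2\kappa)$. This covers an arbitrary distribution in a ball of radius $R$ observed with standard Gaussian noise, such as a noisy manifold or bumps joined by threads. The valleys may also follow nonlinear functions of all $d$ coordinates.

**Definition 2** *The weighted boundary volume of a Borel set $A$ is*
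$$V(A):=\inf\ \liminf_{j\to\infty}\int|\nabla u_j|\,p\,dx,$$
*where the infimum is over locally Lipschitz $u_j:\mathbb R^d\to[0,1]$ converging to $1_A$ in $L^1(p)$.*

For a smooth boundary $S$ and a positive continuous density this is $\int_Sp(s)ds$.

Let $\gamma$ be the standard Gaussian measure, and let $\Phi$ and $\varphi$ be the one-dimensional Gaussian distribution function and density. Let $I=\varphi\circ\Phi^{-1}$ be the Gaussian isoperimetric function, and put $c_*=\sqrt{\pi/2}$. Since $I$ is concave and symmetric, with $I(u)\le\sqrt u$,
$$\min(u,1-u)\le c_*I(u),\qquad |I(u)-I(v)|\le\sqrt{|u-v|}.\tag{1}$$

Our main theorem says that one bounded family of clusters accounts for all low density boundaries at once.

**Theorem 1** *For all $K,\kappa$ and $\epsilon>0$ there is an $M$ with the following property. In every dimension $d$, every $p\in\mathcal P_d(K,\kappa)$ admits a partition $\mathcal C$ of $\mathbb R^d$ into at most $M$ cells such that, for every Borel set $A$,*
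$$\sum_{B\in\mathcal C}p(B)\,I\big(p(A\mid B)\big)\le V(A)+\epsilon .$$
*In particular, $A$ differs from a union of cells by mass at most $c_*(V(A)+\epsilon)$.*

For $p=\gamma$ and a single cell this is the Gaussian isoperimetric inequality. Neither condition in Definition 1 can be dropped. Without the first, take a product of $d$ bimodal densities. Without the second, cut very thin slits in $\gamma$ along the coordinate hyperplanes. In both cases the $d$ independent sets $\{x_i>0\}$ all have tiny boundary volume.

Below, $C$ denotes constants that may depend on $K,\kappa,\epsilon,\eta$ but not on $d$. The exponent $a$ is bounded by a polynomial in $K,\kappa,1/\epsilon,1/\eta$. The constants $C_0,c_0$ and those in $O(\cdot)$ are absolute. A labeled point is a pair $(X,1_A(X))$ with $X\sim p$.

**Theorem 2** *There is a learner which uses $n=n(K,\kappa,\epsilon)$ labeled and $Cd^a$ unlabeled points and, for every $p\in\mathcal P_d(K,\kappa)$ and every Borel set $A$, has expected error at most*
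$$\sqrt{\pi/2}\;V(A)+\epsilon .$$

The constant is sharp, and the exponent $a$ cannot be made independent of the class.

**Theorem 3** *Fix $\Gamma,\epsilon>0$ and an integer $k\ge1$. There is a $\kappa$ such that the following hold for large $d$, in the worst case over $p\in\mathcal P_d(1,\kappa)$ and sets with $V(A)\le\Gamma$.*

*(a) A learner that knows $p$ and receives $o(d)$ labeled points has expected error at least $\min(\frac12,\sqrt{\pi/2}\,\Gamma)-\epsilon$.*

*(b) A learner that does not know $p$ and receives $o(d^k)$ points, even if all are labeled, has expected error at least $\frac12-\epsilon$.*

The learner of Theorem 2 uses exhaustive search. A spectral method runs in polynomial time and loses a factor $O(\sqrt\kappa)$. Time is counted in arithmetic operations.

**Theorem 4** *From $Cd^a$ unlabeled points, in time $Cd^a$, one can compute a space $\mathcal E$ of polynomials with $\dim\mathcal E\le C$ such that, with probability at least $1-\epsilon$, every Borel set $A$ satisfies*
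$$\inf_{g\in\mathcal E}\|1_A-g\|^2_{L^2(p)}\le C_0\sqrt\kappa\,V(A)+\epsilon .$$
*Least squares in $\mathcal E$ with $C$ labels has expected classification error $O(\sqrt\kappa\,V(A)+\epsilon)$.*

Finally, for $0<b\le1/2$ let $V_b:=\inf\{V(A):b\le p(A)\le1-b\}$.

**Theorem 5** *Let $0<\eta\le1/8$ and suppose $V_b\le1$. From $Cd^a$ unlabeled points one can find a polynomial $P$ such that, with probability at least $1-\epsilon$, all the sets $\{P>\theta\}$ with $\eta\le\theta\le1-\eta$ have mass in $[b-3\eta,\,1-b+3\eta]$, and*
$$\frac1{1-2\eta}\int_\eta^{1-\eta}V(\{P>\theta\})\,d\theta\le(1+4\eta)V_b+\epsilon .$$
*If $V_b\le c_0\eta^4/\sqrt\kappa$, this can be done in time $Cd^a$.*

The proofs first replace a set by a function smoothed by heat flow, and then prove an inequality for all such functions. We need the following notation.

**Definition 3** *Let $G_\tau u(x):=Eu(x+\sqrt\tau Z)$ with $Z\sim\gamma$, and let*
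$$\mathcal S_\tau:=\{G_\tau h\ :\ h:\mathbb R^d\to[0,1]\text{ Borel}\}.$$
*For a partition $\mathcal C$, let $f_{\mathcal C}$ be the function that equals the $p$-average of $f$ on each cell.*

Expectations are under $p$ unless stated otherwise.

**Theorem 6** *Let $p$ satisfy condition 2, and let $0<\tau\le1/(2\kappa)$. For every Borel set $A$ there is an $f\in\mathcal S_\tau$ with*
$$E|\nabla f|\le\frac{V(A)}{1-\kappa\tau},\qquad E|f-1_A|\le4\sqrt\tau\,V(A).$$

**Theorem 7** *For all $K$, $\epsilon>0$ and $\tau\in(0,1]$ there is an $M$ with the following property. In every dimension, every $p$ satisfying condition 1 admits a partition $\mathcal C$ into at most $M$ cells such that, for all $f\in\mathcal S_\tau$,*
$$E\,I(f_{\mathcal C})\le E|\nabla f|+E\,I(f)+\epsilon,\tag{2}$$
$$E(f-f_{\mathcal C})^2\le E|\nabla f|^2+\epsilon.\tag{3}$$

## 4 Proofs

Throughout, $\epsilon$ is small, and it suffices to obtain $O(\epsilon)$ in place of $\epsilon$.

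Theorem 1 follows from Theorems 6 and 7. We may assume $V(A)\le1$. Take $\tau=\epsilon^4/(2\kappa)$, the partition from Theorem 7, and $f$ from Theorem 6. Then $E|f-1_A|=O(\epsilon^2)$ and $E|\nabla f|\le V(A)+O(\epsilon)$. By (1) and Jensen's inequality, $EI(f)=O(\epsilon)$, and $EI(f_{\mathcal C})$ is within $O(\epsilon)$ of the sum in Theorem 1. Now apply (2). The last assertion of the theorem follows from (1).

We use the following standard facts about an $\alpha$-strongly log-concave density.

- It is the image of $\gamma$ under an $\alpha^{-1/2}$-Lipschitz map, the Brenier map [29]. This map has a measurable inverse off null sets, and is increasing in dimension one.
- For locally Lipschitz $u$, with values in $[0,1]$ in the first case, it satisfies the Bobkov and Poincaré inequalities [30, 31]
$$I(Eu)\le EI(u)+\alpha^{-1/2}E|\nabla u|,\qquad \operatorname{Var}u\le\alpha^{-1}E|\nabla u|^2.\tag{4}$$
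- Its marginals are $\alpha$-strongly log-concave, and its convolution with $N(0,s\,\mathrm{Id})$ is $\alpha/(1+\alpha s)$-strongly log-concave.

Gaussian integration by parts gives
$$|\nabla G_\tau u|^2\le\tau^{-1}G_\tau(u^2),\qquad \|\nabla^2f\|_{op}\le\tau^{-1}\quad(f\in\mathcal S_\tau).\tag{5}$$

Write $\bar u$ for $u$ clipped to $[0,1]$. Using the clipped functions $(P-\theta)/\omega$, $\omega\to0$, in Definition 2 and applying Fatou's lemma gives, for a polynomial $P$,
$$\int_{\theta_1}^{\theta_2}V(\{P>\theta\})\,d\theta\le E\big[|\nabla P|\,1_{\theta_1\le P\le\theta_2}\big].\tag{6}$$

**Theorem 6:**

Let $X\sim p$, $Y=X+\sqrt\tau Z$, $h(y)=P(X\in A\mid Y=y)$ and $f=G_\tau h$. Given $Y$, the law of $X$ is $\alpha$-strongly log-concave with $\alpha=1/\tau-\kappa\ge1/(2\tau)$. Apply (4) to this conditional law and to a sequence $u_j$ from Definition 2. Averaging over $Y$ and passing to the limit gives
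$$E\,I(h(Y))\le\alpha^{-1/2}V(A).\tag{7}$$

For a unit vector $v$ we have $\partial_vh(y)=\tau^{-1}\operatorname{Cov}(1_A(X),\langle v,X\rangle\mid Y=y)$. The conditional law of $\langle v,X\rangle$ is that of $T(\zeta)$, where $\zeta$ is standard normal and $T$ is increasing and $\alpha^{-1/2}$-Lipschitz. Among events of probability $h(y)$, the covariance with $T(\zeta)$ is largest for an upper tail $\{\zeta>z\}$. Since $\alpha^{-1/2}\zeta-T(\zeta)$ is nondecreasing in $\zeta$,
$$\operatorname{Cov}(1_{\zeta>z},T(\zeta))\le\alpha^{-1/2}\operatorname{Cov}(1_{\zeta>z},\zeta)=\alpha^{-1/2}I(h(y)).$$
Together with (7), this gives
$$E|\nabla f(X)|\le E|\nabla h(Y)|\le \frac{V(A)}{\tau\alpha}=\frac{V(A)}{1-\kappa\tau}.$$
Finally, by (1) and (7),
$$E|f(X)-1_A(X)|=E|h(Y)-1_A(X)|=2E\,h(Y)(1-h(Y))\le2c_*\sqrt{2\tau}\,V(A)\le4\sqrt\tau\,V(A).\qquad\square$$

**Theorem 7:**

The idea is to let the dimension tend to infinity. In the limit, all Lipschitz functions become functions of one family of independent Gaussian coordinates. Up to a small error, the part of the density that such functions can see depends on finitely many of these coordinates. We fix those and apply (4) in the others.

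*Step 1: reduction to Gaussian space.* Let $T$ be the Brenier map from $\gamma$ to $q$, and let $w=(p/q)\circ T$. Then $w\le e^K$, and $T$ carries $w\gamma$ to $p$.

Put $L=1/\tau$. Call a pair $(f,g)$ *admissible* if both functions are $L$-Lipschitz, $0\le f\le1$, and $|\nabla f|\le g\le L$ almost everywhere. By (5), the pair $(f\circ T,|\nabla f|\circ T)$ is admissible for every $f\in\mathcal S_\tau$. Partitions can be transported by the inverse of $T$. So it suffices to prove (2) and (3) for the measure $w\gamma$ and all admissible pairs, with $g$ in place of $|\nabla f|$.

Suppose this fails. Then for each $n$ there are a dimension $d_n$ and a density $w_n\le e^K$ with respect to $\gamma$ for which no partition into at most $n$ cells works. For the rest of this proof, expectations in $\mathbb R^{d_n}$ are under $\gamma$.

*Step 2: the limit space.* Fix a nonprincipal ultrafilter, and take all limits in $n$ along it. Consider sequences $(F_n)$ of functions on $\mathbb R^{d_n}$ that are bounded in $L^2(\gamma)$. Any finite collection of them has a limiting joint law. By Kolmogorov's extension theorem, one probability space carries a limit variable $F$ for every such sequence, with these joint laws. Limits commute with continuous operations, and with expectations under uniform integrability. For polynomials of bounded degree, hypercontractivity bounds all moments in terms of the second.

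Let $\mathcal H_k$ consist of the limits of sequences in the $k$-th Hermite chaos. It is isometric to an ultraproduct of Hilbert spaces, hence complete. The spaces $\mathcal H_k$ are mutually orthogonal. For $k\ge1$ put
$$\mathcal G_k=\{\xi\in\mathcal H_k:\ E[\xi FF']=0\text{ for all }F\in\mathcal H_r,\ F'\in\mathcal H_{k-r},\ 0<r<k\}.$$
Choose an orthonormal basis of each $\mathcal G_k$. Call their union $(\xi^i)_{i\in J}$, with $\xi^i\in\mathcal G_{k_i}$, and choose representing sequences $\xi^i_n$ in the $k_i$-th chaos.

*Step 3: the $\xi^i$ are Gaussian coordinates.* We claim that

(a) $\langle\nabla\xi_n^i,\nabla\xi_n^j\rangle\to k_i\delta_{ij}$ in $L^2$;

(b) the $\xi^i$ are independent standard normal variables;

(c) polynomials in the $\xi^i$ of weighted degree at most $m$, where $\xi^i$ has weight $k_i$, are dense in $\mathcal H_0\oplus\dots\oplus\mathcal H_m$.

Write $W_k(a)$ for the element of the $k$-th chaos attached to a symmetric $k$-tensor $a$. We use two consequences of the product formula [27]. First,
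$$E[W_k(a)W_r(b)W_{k-r}(c)]=k!\langle a,b\otimes c\rangle .$$
Second, $\langle\nabla W_k(a),\nabla W_l(b)\rangle$ is a linear combination of the terms $W_{k+l-2r}(\operatorname{sym}(a\otimes_rb))$ for $1\le r\le\min(k,l)$. Here $\otimes_r$ contracts $r$ indices, and the coefficients depend only on $k,l,r$.

Let $\xi^i_n=W_k(a_n)$ with $k=k_i$. For $0<r<k$, view $a_n$ as a matrix with $r$ indices for its rows and $k-r$ for its columns. Its operator norm equals $\langle a_n,b_n\otimes c_n\rangle$ for some symmetric tensors of norm at most one. By the definition of $\mathcal G_k$, this tends to zero. Hence $\|a_n\otimes_ra'_n\|\to0$ for every bounded sequence of tensors $a'_n$ and all $0<r<k$.

If $k_j\le k_i$, the only term of $\langle\nabla\xi_n^i,\nabla\xi_n^j\rangle$ that can survive is therefore the constant one. It equals $k_iE[\xi^i_n\xi^j_n]$. This proves (a).

Let $\psi$ be a smooth function of finitely many coordinates, bounded together with its gradient. Since $\xi^i_n$ is an eigenfunction of the Ornstein–Uhlenbeck operator,
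$$k_iE[\xi^i_n\psi(\xi_n)]=\sum_jE\big[\partial_j\psi(\xi_n)\langle\nabla\xi^i_n,\nabla\xi^j_n\rangle\big].$$
By (a), $E[\xi^i\psi(\xi)]=E\,\partial_i\psi(\xi)$. This identity characterizes the standard normal law, which proves (b).

We prove (c) by induction on $m$. By definition, $\mathcal H_m$ is the closed span of $\mathcal G_m$ and of the $\mathcal H_m$-components of products $FF'$, with $F\in\mathcal H_r$, $F'\in\mathcal H_{m-r}$ and $0<r<m$. Such a component differs from $FF'$ by an element of lower order. By induction, $F$ and $F'$ are $L^2$ limits of polynomials of weighted degrees at most $r$ and $m-r$. By hypercontractivity the convergence also holds in $L^4$, so the products converge to $FF'$ in $L^2$. This proves (c).

*Step 4: limits of admissible pairs.* Let $\mathcal G$ be the $\sigma$-field generated by the $\xi^i$. Let $(f,g)$ be the limit of admissible pairs $(f_n,g_n)$. An $L$-Lipschitz function is within $L/\sqrt m$ in $L^2$ of its Hermite truncation at degree $m$. So by (c), both $f$ and $g$ are $\mathcal G$-measurable.

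We claim that for every $\delta>0$ there is a polynomial $Q$ in finitely many variables with
$$\|Q(\xi)-f\|_2\le\delta,\qquad\big\|\big(|\nabla Q|(\xi)-g\big)_+\big\|_2\le\delta.\tag{8}$$

Let $O_\theta$ be the Ornstein–Uhlenbeck semigroup. Then $|\nabla O_\theta f_n|\le O_\theta g_n$, and $O_\theta$ moves $f_n$ and $g_n$ by at most $L\sqrt\theta$ in $L^2$. Truncating $O_\theta f_n$ at degree $m$ changes it and its gradient by at most $Le^{-\theta m}$ in $L^2$.

By (c), for any $\delta'>0$ this truncation is, in the limit, within $\delta'$ of some $Q(\xi_n)$ of degree at most $m$. Their gradients are then within $\sqrt m\,\delta'$. By (a), the squared gradient of $x\mapsto Q(\xi_n(x))$ has the limit
$$\sum_ik_i\,\partial_iQ(\xi)^2\ge|\nabla Q|^2(\xi).$$
Choosing $\theta$, then $m$, then $\delta'$ gives (8).

Now let $J_0\subset J$ be finite, write $\xi^0=(\xi^i)_{i\in J_0}$, and put $f_0=E[f\mid\xi^0]$. Apply (4) to $\bar Q$ in the coordinates outside $J_0$, and let $\delta\to0$. This gives
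$$I(f_0)\le E[I(f)+g\mid\xi^0],\qquad E[(f-f_0)^2\mid\xi^0]\le E[g^2\mid\xi^0].\tag{9}$$
Moreover, the gradient of $E[Q\mid\xi^0]$ has length at most $L$, up to an $L^2$ error $\delta$. Hence $f_0$ is an $L$-Lipschitz function of $\xi^0$.

*Step 5: the partition.* Let $w$ be the limit of $w_n$, and let $\delta>0$ be small in terms of $K,L,\epsilon$. By martingale convergence we can choose a finite $J_0$ and a finite partition of $\mathbb R^{J_0}$ with two properties:

- All cells are cubes of diameter at most $\delta$, except one of Gaussian mass at most $\delta$.
- The induced partition $\mathcal C$ of the limit space satisfies $\|E[w\mid\mathcal G]-w_1\|_1\le\delta$, where $w_1=E[w\mid\mathcal C]$.

Let $\mathcal C_n$ be the partition of $\mathbb R^{d_n}$ induced by $\xi_n^0$. Its number of cells does not depend on $n$. So for all large $n$ some admissible pair $(f_n,g_n)$ violates (2) or (3). Let $(f,g)$ be the limit of these pairs.

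Multiply (9) by $w_1$ and take expectations. The other factors are $\mathcal G$-measurable and $O(L^2)$, so we may replace $w_1$ by $w$ at a cost of $O(L^2\delta)$:
$$E[wI(f_0)]\le E[w(I(f)+g)]+O(L^2\delta),\qquad E[w(f-f_0)^2]\le E[wg^2]+O(L^2\delta).$$

Let $f_1=E[f\mid\mathcal C]$, and let $f_{\mathcal C}$ be the $w$-weighted cell average of $f$. Since $f_0$ is Lipschitz, $E[w|f_0-f_1|]\le(L+e^K)\delta$. Also
$$E[w|f_{\mathcal C}-f_1|]=\sum_{B\in\mathcal C}\big|E[(w-w_1)f1_B]\big|\le\delta .$$
By (1), for small $\delta$ both (2) and (3) hold in the limit with $\epsilon/2$ in place of $\epsilon$.

By (b), the boundaries of the cubes are null for $\xi^0$. So all terms of (2) and (3) for $(w_n,f_n,g_n,\mathcal C_n)$ converge to their counterparts in the limit. This contradicts the choice of $(f_n,g_n)$. $\square$

**From the density to a sample:**

Theorems 2, 4 and 5 use two lemmas. Let $\Pi_m$ be the space of polynomials of degree at most $m$.

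**Lemma 1** *If $\mu$ is $\alpha$-strongly log-concave and $|h|\le1$, then*
$$\inf_{H\in\Pi_m}\|G_sh-H\|^2_{L^2(\mu)}\le(1+\alpha s)^{-(m+1)}.$$

*Proof.* Polynomials are dense in $L^2(\mu)$. So it suffices to bound $(\int g\,G_sh\,d\mu)^2$ for polynomials $g\perp\Pi_m$ of unit norm.

Let $X\sim\mu$ and $Y_t=tX+B_t$, where $B$ is an independent Brownian motion. Put
$$Z_t(y)=\int e^{\langle y,x\rangle-t|x|^2/2}d\mu(x),\qquad g_t(y)=\frac1{Z_t(y)}\int g(x)e^{\langle y,x\rangle-t|x|^2/2}d\mu(x).$$
Then $g_t(Y_t)=E[g(X)\mid Y_t]$. Let $\Psi(t)=Eg_t(Y_t)^2\le1$. Since $G_sh(X)=E[h(sY_{1/s})\mid X]$, we have $(\int g\,G_sh\,d\mu)^2\le\Psi(1/s)$.

The tilted measures are strongly log-concave, with means growing at most linearly in $y$. Hence all derivatives of $g_t(y)$ grow polynomially in $y$, locally uniformly in $t\ge0$. This justifies the differentiations below. By uniqueness of the Laplace transform, $g_t$ is not constant.

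Let $v_t=\nabla\log Z_t$ and $A_t=\nabla v_t$. The matrix $A_t$ is the covariance of a tilted measure, so $A_t\preceq(\alpha+t)^{-1}$ by (4). The law of $Y_t$ evolves with generator $\frac12\Delta+v_t\cdot\nabla$, and $(\partial_t+\frac12\Delta+v_t\cdot\nabla)g_t=0$. With all functions evaluated at $Y_t$, it follows that
$$\Psi'=E|\nabla g_t|^2,\qquad\Psi''=E\|\nabla^2g_t\|_{HS}^2-2E\langle\nabla g_t,A_t\nabla g_t\rangle .$$

The density of $Y_t$ is proportional to $Z_t(y)e^{-|y|^2/2t}$. If $\mathcal L$ is its weighted Laplacian, the Cauchy–Schwarz inequality and Bochner's formula give
$$\frac{(\Psi')^2}{\Psi}\le E(\mathcal Lg_t)^2=E\|\nabla^2g_t\|^2_{HS}+\frac{\Psi'}t-E\langle\nabla g_t,A_t\nabla g_t\rangle\le\Psi''+\frac{\Psi'}t+\frac{\Psi'}{\alpha+t}.$$
For $\nu(t)=t\Psi'/\Psi$, this says that $(\alpha+t)\nu(t)$ is nondecreasing.

Since $g\perp\Pi_m$, the derivatives $\partial_t^j\partial_y^\beta g_t(y)$ vanish at $(0,0)$ whenever $2j+|\beta|\le m$. Hence $\Psi(t)/t^{m+1}$ is bounded near zero. If $(\alpha+t_0)\nu(t_0)<\alpha(m+1)$ for some $t_0$, then $\sup_{t\le t_0}\nu(t)<m+1$, which contradicts this bound. Therefore $\nu(t)\ge\alpha(m+1)/(\alpha+t)$ for all $t$. Integrating $(\log\Psi)'=\nu/t$ from $1/s$ to $\infty$ finishes the proof. $\square$

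Fix $s,\delta\in(0,\frac12)$, and put $m=\lceil C_0(K+\log(1/\delta))/s\rceil$, so that $e^K(1+s/2)^{-m}\le\delta^2/4$. We write $d^{O(m)}$ for a quantity bounded by $Cd^{C_0m}$.

Attach to each sample point $X_i$ a noisy copy $Y_i=X_i+\sqrt sZ_i$. Let $p_s$ be the law of $Y_i$, and let $\hat E$ denote the sample average. Our test functions are the polynomials
$$\mathcal F=\{G_sH:\ H\in\Pi_m,\ \hat E\operatorname{dist}(H(Y),[0,1])^2\le\delta^2\}.$$
The polynomial $H$ is always evaluated at $Y$, and $P=G_sH$ at $X$.

Move the origin to one extra sample point. By condition 1 and Gaussian concentration for $q$, with probability $1-\delta$ the mean of $q$ then has norm at most $C\sqrt d$. So the moments of $|X|$ and $|Y|$ of order $4m$ are $d^{O(m)}$.

The coefficient vector of any $H\in\Pi_m$ has norm at most $d^{O(m)}\|H\|_{L^2(p_s)}$. Indeed, some $x$ with $|x|\le C\sqrt d$ has $G_s(H^2)(x)\le2\|H\|^2_{L^2(p_s)}$, and we can expand $H$ in Hermite polynomials of $(y-x)/\sqrt s$.

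Now let $\theta$ range over a ball whose radius and dimension are $d^{O(m)}$. Suppose $F(\theta;x,y)$ is Lipschitz in $\theta$ with constant $d^{O(m)}(1+|x|+|y|)^{2m}$, and $|F(0;x,y)|\le1$. The bracketing bound for parametric classes [32, Chapter 19] gives
$$E\sup_\theta|\hat EF-EF|\le d^{O(m)}/\sqrt N.\tag{10}$$

All averages below are of this form, with $\theta$ a coefficient vector or matrix, and the number of families is independent of $d$. We take $N=d^{O(m)}$. With probability $1-\delta$ these averages are then uniformly accurate to any prescribed tolerance that is independent of $d$. We work on this event. In particular, $\frac12EH^2\le\hat EH^2\le2EH^2$ on $\Pi_m$, so the coefficients occurring in $\mathcal F$ are $d^{O(m)}$.

**Lemma 2** *In the norm $\|u\|_{L^2(p)}+\|\nabla u\|_{L^2(p)}$, every element of $\mathcal S_{2s}$ is within $3\delta/\sqrt s$ of $\mathcal F$, and every element of $\mathcal F$ is within $3\delta/\sqrt s$ of $\mathcal S_s$.*

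*Proof.* By (5), this norm of $G_su$ is at most $2s^{-1/2}\|u\|_{L^2(p_s)}$.

Let $f=G_sG_sh\in\mathcal S_{2s}$. The density $p_s$ is at most $e^K$ times a $\frac12$-strongly log-concave density. So Lemma 1 gives $H\in\Pi_m$ with $\|H-G_sh\|_{L^2(p_s)}\le\delta/2$. By (10), $G_sH\in\mathcal F$.

Conversely, if $G_sH\in\mathcal F$, then (10) gives $\|H-\bar H\|^2_{L^2(p_s)}\le2\delta^2$, and $G_s\bar H\in\mathcal S_s$. $\square$

We measure how far $P$ is from an indicator by
$$\beta(P):=\hat E\min(\bar P,1-\bar P).$$

**Theorem 2:**

We may assume $V(A)\le1$. Take $s=\epsilon^4/(4\kappa)$ and $\delta=\epsilon^2\sqrt s$. Let $M$ and $\mathcal C$ come from Theorem 7 with $\tau=s$.

To classify a point, the learner pools it with all the other points and ignores the labels. For a partition $\mathcal D$ of the pool and a function $u$ with values in $[0,1]$, define
$$e(u,\mathcal D)=\sum_{B\in\mathcal D}\min\big(\hat E[u1_B],\hat E[(1-u)1_B]\big),$$
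$$\Delta(\mathcal D)=\sup_{P\in\mathcal F}\Big[e(\bar P,\mathcal D)-c_*\hat E|\nabla P|-c_*\sqrt{\beta(P)}\Big].$$
The learner chooses a partition into at most $M$ parts that minimizes $\Delta$, breaking ties at random. It predicts the majority label in the part containing the test point.

By (1) and (2), every $f\in\mathcal S_s$ satisfies
$$E\min(f_{\mathcal C},1-f_{\mathcal C})\le c_*\Big(E|\nabla f|+\sqrt{E\min(f,1-f)}+\epsilon\Big).$$
By Lemma 2 and (10), the restriction of $\mathcal C$ to the pool has $\Delta\le O(\epsilon)$. So the chosen partition $\mathcal D$ does too.

Theorem 6 with $\tau=2s$, Lemma 2 and (10) give $P\in\mathcal F$ with
$$\hat E|\nabla P|\le V(A)+O(\epsilon),\qquad\beta(P)\le\hat E|\bar P-1_A|=O(\epsilon^2).$$
Since $e(\cdot,\mathcal D)$ is $1$-Lipschitz in the empirical $L^1$ norm, $e(1_A,\mathcal D)\le c_*V(A)+O(\epsilon)$.

Given the unordered pool and $\mathcal D$, the labeled points and the test point are a uniform sample from the pool without replacement. This differs from sampling with replacement by $O(n^2/N)$ in total variation. Majority vote is empirical risk minimization over at most $2^M$ classifiers. Its expected error is therefore at most
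$$e(1_A,\mathcal D)+O\big(\sqrt{M/n}+n^2/N\big).$$
Take $n=\lceil M/\epsilon^2\rceil$ and $N\ge n^2/\epsilon$. $\square$

**Theorem 4:**

Take $s=1/(4\kappa)$ and $\delta=\epsilon^2s^2$. Let $M$ and $\mathcal C$ come from Theorem 7 with $\tau=s$ and accuracy $\epsilon^4s^3$. Put $t=M/\epsilon$.

Write a positive semidefinite tensor on $\Pi_m$ as $\Sigma=\sum_jH_j\otimes H_j$, and let $P_j=G_sH_j$. Define
$$\tilde\Sigma=\sum_jP_j\otimes P_j,\qquad D(\Sigma)=\hat E\sum_j|\nabla P_j|^2 .$$
Here $\tilde\Sigma$ acts on functions on the sample, with the empirical inner product. The algorithm solves the concave program
$$\text{maximize }\ t^{-1}\log\det(1+t\tilde\Sigma)-D(\Sigma)\quad\text{subject to}\quad\hat E\Big(\sum_jH_j(Y)^2-1\Big)_+\le3\delta.\tag{11}$$
The constraint prevents features from concentrating on outliers.

Choose a decomposition of the maximizer $\Sigma_*$ in which the $P_j$ are empirically orthogonal. Let $\mathcal E$ be the span of those with $\hat EP_j^2\ge1/t$. Feasible tensors have coefficients $d^{O(m)}$ and $\operatorname{tr}\tilde\Sigma\le4$, so $\dim\mathcal E\le4t$. Elements of $\mathcal E$ with bounded empirical norm have coefficients $d^{O(m)}$, so (10) applies to them.

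We first show that every feasible $\Sigma$ satisfies
$$\sum_jE\big(P_j-(P_j)_{\mathcal C}\big)^2\le\sum_jE|\nabla P_j|^2+O(\epsilon).\tag{12}$$
The square roots of the two sums are seminorms of the vector $H=(H_j)$. By (5), both are at most $s^{-1/2}\|H\|_{L^2(p_s)}$.

Let $H'$ be the pointwise projection of $H$ onto the unit ball. Then $\|H-H'\|_{L^2(p_s)}=O(\sqrt\delta)$. For an independent standard Gaussian vector $\zeta$, the root mean square over $\zeta$ of either seminorm of $\langle\zeta,H'\rangle$ equals that seminorm of $H'$. Clip $\langle\zeta,H'\rangle$ at $\pm R$, where $R=1/(\epsilon s)$. This changes it by $O(1/R)$ in root mean square.

After an affine rescaling by $2R$, inequality (3) applies to the image of the clipped function under $G_s$. So the first seminorm of $H$ exceeds the second by at most
$$O\big((\sqrt\delta+1/R)s^{-1/2}+R\epsilon^2s^{3/2}\big)=O(\epsilon\sqrt s).$$
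The second seminorm is $O(s^{-1/2})$, so squaring gives (12).

Functions that are constant on cells form a space of dimension at most $M$. By (12) and (10), the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\tilde\Sigma$ therefore satisfy $\sum_{i>M}\lambda_i\le D(\Sigma)+O(\epsilon)$. Hence
$$\operatorname{tr}\big[(1+t\tilde\Sigma)^{-1}\tilde\Sigma\big]-D(\Sigma)\le M/t+O(\epsilon)=O(\epsilon).$$

If $P=G_sH\in\mathcal F$, then $H\otimes H$ is feasible. First-order optimality of $\Sigma_*$ gives
$$\langle P,(1+t\tilde\Sigma_*)^{-1}P\rangle-\hat E|\nabla P|^2\le\operatorname{tr}\big[(1+t\tilde\Sigma_*)^{-1}\tilde\Sigma_*\big]-D(\Sigma_*)\le O(\epsilon).$$
On the orthogonal complement of $\mathcal E$ we have $(1+t\tilde\Sigma_*)^{-1}\succeq\frac12$. So the empirical projection $g$ of $P$ onto $\mathcal E$ satisfies, by (10),
$$E(P-g)^2\le2E|\nabla P|^2+O(\epsilon).$$

Given $A$, take $f$ from Theorem 6 with $\tau=2s$. Then $E(f-1_A)^2=O(V(A))$, and by (5),
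$$E|\nabla f|^2\le\tau^{-1/2}E|\nabla f|=O(\sqrt\kappa\,V(A)).$$
Approximating $f$ by Lemma 2 proves the stated bound, with a function $g$ of empirical norm at most $2$.

Program (11) has size $d^{O(m)}$. Along segments between feasible points, the second derivative of its objective is $O(t)$ in absolute value. An objective error of $\epsilon^2/t$ thus changes the optimality condition by $O(\epsilon)$, and the ellipsoid method reaches this accuracy in time $d^{O(m)}$.

Finally, clipped least squares in an $r$-dimensional space has expected squared error at most $8$ times the approximation error plus $O(r(1+\log n)/n)$ [33, Theorem 11.3]. Thresholding at $1/2$ loses a factor of at most $4$. $\square$

**Theorem 5:**

Take $s=c_0\eta^4/\kappa$ and $\delta=c_0\sqrt s\min(\epsilon,\eta^2)$. Call $P\in\mathcal F$ *balanced* if
$$\beta(P)\le\eta^2\quad\text{and}\quad b-\eta^2\le\hat E\bar P\le1-b+\eta^2 .$$
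The estimator minimizes $\hat E|\nabla P|$ over balanced $P$.

For $\theta\in[\eta,1-\eta]$ we have $|1_{P>\theta}-\bar P|\le\min(\bar P,1-\bar P)/\eta$. By (10), the level sets of every balanced $P$ thus have the required masses. By (6), their average boundary volume is at most $(\hat E|\nabla P|+\delta)/(1-2\eta)$.

Choose $A$ with $b\le p(A)\le1-b$ and $V(A)\le V_b+\min(\epsilon,c_0\eta^4/\sqrt\kappa)$. Theorem 6 and Lemma 2 give $P_A\in\mathcal F$ with
$$\hat E|P_A-1_A|\le\eta^2/10,\qquad\hat E|\nabla P_A|\le(1+\eta)V_b+O(\epsilon).$$
This polynomial is balanced, and $(1+\eta)/(1-2\eta)\le1+4\eta$. This proves the first assertion.

Now suppose $V_b\le c_0\eta^4/\sqrt\kappa$. Run Theorem 4 on a separate sample, with accuracy $c_0\min(\epsilon,\eta^4)$. Take an $(\eta^2/40)$-net of the empirical ball of radius $2$ in $\mathcal E$. Its size is independent of $d$. For small $c_0$ it contains a seed $g$ with $\|g-1_A\|_{L^2(p)}\le\eta^2/10$.

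For each seed solve the convex program
$$\text{minimize }\hat E|\nabla P|\quad\text{over }P\in\mathcal F\text{ with }\hat E|P-\bar g|\le\eta^2/4,$$
and return the best solution that is balanced. For the good seed, $P_A$ is feasible with room to spare. Every feasible $P$ then has $\hat E|\bar P-1_A|\le\eta^2/2$, so it is balanced. The output therefore has objective at most $\hat E|\nabla P_A|+\delta$, allowing for the accuracy of the solver. The total time is $Cd^a$. $\square$

**Theorem 3:**

For small $\omega>0$, let $\psi:\mathbb R\to[\omega^2,1]$ be smooth and even, equal to $\omega^2$ on $[-\omega,\omega]$ and to $1$ outside $[-2\omega,2\omega]$. We use concentration on the sphere: an odd $\ell$-Lipschitz function on $S^{D-1}$ exceeds $u$ in absolute value with probability at most $2e^{-c_0Du^2/\ell^2}$. Classifiers $c$ take the values $\pm1$.

(a) Put $\theta_0=\min(1,\sqrt{2\pi}\,\Gamma)-\epsilon$. We may assume $\theta_0>0$. Choose $z$ with $\gamma(x_1>z)=\theta_0$, and let $p\propto\psi(x_1-z)\gamma$. For small $\omega$ we have $p\le2\gamma$, and condition 2 holds with $\kappa$ depending only on $\psi$.

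For a unit vector $v\perp e_1$, let $A_v=\{x_1>z,\ \langle v,x\rangle>0\}$. The mass $\theta=p(x_1>z)$ tends to $\theta_0$ as $\omega\to0$. So for small $\omega$,
$$V(A_v)\le\theta/\sqrt{2\pi}+O(\omega^2)\le\Gamma .$$
The error of $c$ is at least $(\theta-F_c(v))/2$, where
$$F_c(v)=E\big[c(X)\,1_{X_1>z}\operatorname{sign}\langle v,X\rangle\big].$$
This function is odd and $1$-Lipschitz.

Choose $v$ uniformly. Given the positions of the sample points and the learner's randomness, $n$ labels allow at most $2^n$ outputs. If $n=o(d)$, a union bound shows that $F_c(v)\to0$ in probability for all of them simultaneously. The expected error is thus at least $\theta/2-o(1)$, which proves (a).

(b) Let $D=\binom dk$, choose $\xi$ uniformly in $S^{D-1}$, and put
$$H_\xi(x)=\sum_{|S|=k}\xi_S\prod_{i\in S}x_i .$$
The map $\xi\mapsto H_\xi$ is an isometry into $L^2(\gamma)$.

At fixed unit vectors, the symmetric $k$-linear form of $H_\xi$ is a linear function of $\xi$ of norm at most one. By a net argument and concentration, this form has norm at most $C_k\sqrt{d/D}$ with probability $1-o(1)$. Call such $\xi$ *good*. For good $\xi$, the gradient and Hessian of $H_\xi$ are bounded by a constant $C'_k$ on the ball $B$ of radius $2\sqrt d$.

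Let $p_\xi\propto1_B\,\psi(H_\xi)\gamma$. The Carbery–Wright inequality [34] gives $\gamma(|H_\xi|\le2\omega)\le C_0k(2\omega)^{1/k}$. So $p_\xi\le2\gamma$ for small $\omega$ and large $d$. For good $\xi$, condition 2 holds with $\kappa$ depending only on $k$ and $\psi$. By (6), some $\theta\in(-\omega,\omega)$ makes $A_\xi=\{H_\xi>\theta\}$ satisfy $V(A_\xi)\le C'_k\omega$, which is at most $\Gamma$ for small $\omega$.

Put $\chi(u)=(\psi(u)-\omega^2)\operatorname{sign}u$. The correlation of $c$ with the $\pm1$ label under $p_\xi$ is at most $2|F_c(\xi)|+2\omega^2$, where
$$F_c(\xi)=E_\gamma[c\,1_B\,\chi(H_\xi)].$$
This function is odd and Lipschitz, with a constant independent of $d$. So for each fixed $c$, the event $|F_c(\xi)|>\epsilon/4$ has probability at most $2e^{-c'D}$, with $c'>0$ independent of $d$.

The law of $N$ labeled points has density at most $4^N$ with respect to Gaussian points carrying independent fair labels. Under the latter law the output is independent of $\xi$. Hence the probability that $\xi$ is good and the output has $|F_c(\xi)|>\epsilon/4$ is at most $2\cdot4^Ne^{-c'D}$. This tends to zero if $N=o(d^k)$. The error averaged over good $\xi$ is then at least $\frac12-\frac\epsilon4-\omega^2-o(1)$, which proves (b). $\square$

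## 5 Conclusion

For a broad class of multimodal densities, Low Density Separation implies the cluster assumption, with a number of clusters independent of the dimension. The weighted boundary volume, multiplied by $\sqrt{\pi/2}$, is the best error that can be guaranteed from a bounded number of labels. Polynomially many unlabeled points suffice to reach that error, and to locate a nearly optimal balanced cut.

Two limitations remain. The number of clusters comes from a compactness argument, so we have no explicit bound on it or on the prefactors $C$, although the exponents of $d$ are explicit. Also, our polynomial time learner loses a factor $O(\sqrt\kappa)$. The most interesting next step would be an efficient algorithm that attains the constant $\sqrt{\pi/2}$ with an explicit number of labels.
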